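# On the Optimal Sampling Law for Information Gain and Spectral Batch Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the expected value of a spectral criterion $\mathrm{Tr}f(\sum_{i\le n}w_i\otimes w_i)$ depends on the common law of $n$ independent samples. Examples are the information gain of Bayesian linear and Gaussian process regression, and the coding rate, nuclear norm and spectral entropy of a batch of embeddings. For every fixed $n\ge2$, we prove that this functional is concave in all dimensions if and only if $-f'$ is operator monotone. All four examples satisfy this condition. We deduce that, for normalized samples, the uniform law on the sphere is their unique maximizer up to signs, at every batch size $n\ge2$ and in every dimension. The deficit of any other law controls all of its even moments. We also obtain an exact optimality certificate and a globally convergent iteration for the most informative i.i.d. design under an arbitrary kernel.

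## 1 Introduction

Many learning objectives score a batch of vectors by the spectrum of its Gram matrix. The log-determinant is the information gain of Bayesian linear and Gaussian process regression [1, 2], and the coding rate in representation learning [3]. The nuclear norm is the objective of maximum manifold capacity representations (MMCR) [4]. The spectral entropy is the logarithm of the Vendi score [5]. When the batch is drawn independently, what one controls is its sampling law. This raises the question: *which law is optimal at a given finite batch size?*

The usual analysis replaces the empirical covariance by its expectation. The problem then becomes concave, but it only sees second moments, so it cannot distinguish the uniform law on the sphere from a law on an orthonormal basis. The actual objective does distinguish them, by a constant factor when batch size and dimension are comparable (Section 5). However, it is a polynomial of degree $n$ in the law, and concavity in the matrix does not imply concavity in the law. To our knowledge, neither its concavity nor its maximizers were known for the criteria above at general $n$. We settle both questions.

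First, we characterize the spectral criteria that are concave in the sampling law: they are exactly those for which $-f'$ is operator monotone. The same condition is necessary and sufficient for stratified sampling to be always at least as good as i.i.d. sampling. The information gain satisfies it and the Bayes squared error does not.

Second, for every non-quadratic criterion in this class, we prove that the uniform law is the unique maximizer on the sphere up to signs, with an explicit stability bound. The conclusion is sharp among power criteria. Just beyond exponent two, the uniform law becomes the worst isotropic law.

Third, for any kernel and any finite candidate set, we show that a multiplicative update finds the most informative i.i.d. design. Its error per sample is bounded independently of the batch size and the feature dimension.

## 2 Related work and problem setting

**Notation:** $\mathcal H$ is a real separable Hilbert space, and $\mathcal P(\mathcal H)$ is the set of its boundedly supported Borel probability measures. The uniform law on the unit sphere $\mathbb S^{p-1}\subset\mathbb R^p$ is $\sigma$. The even part of a signed measure $\nu$ is $\nu^{\rm ev}(A)=\frac12(\nu(A)+\nu(-A))$. Tensors carry the Hilbert–Schmidt norm. A function $g$ on $(0,\infty)$ is *operator monotone* if $0\prec A\preccurlyeq B$ implies $g(A)\preccurlyeq g(B)$ for matrices of every size.

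### 2.1 Related work

**Optimal and random designs:** Approximate design theory optimizes a concave function of the expected information matrix [6]; see [7] for a recent Bayesian treatment. Expected squared volumes reduce to functions of the first two moments and have been optimized exactly [8, 9]. Bilyk et al. [9] develop semidefinite bounds for energies with many inputs. They leave the optimality of $\sigma$ for non-polynomial volume energies as a conjecture, while the two-input case rests on Schoenberg's theorem [10]. The log-determinant of a random spherical design is known in the large-system limit [11].

For squared loss, Mourtada [12] and Holzmüller [13] prove distribution-free lower bounds, and Holzmüller hypothesizes that the sphere is exactly optimal. We solve the counterpart of that problem for information gain.

**Uniformity of representations:** Wang and Isola [14] show that the contrastive loss favors uniform embeddings as the number of negatives tends to infinity. Pairwise kernel losses have this property at every batch size [15]. For MMCR, the connection with uniformity was obtained through high-dimensional asymptotics [16]. Spectral objectives are not sums over pairs, so pairwise energy arguments do not apply directly.

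**Concavity from second differences:** Negative semidefinite second differences underlie convex rounding [17] and the interpolation method for random graphs [18]. Kireeva and Mourrat [19] discuss a related concavity property for two fixed Gaussian channels and show that it fails for general channels. Operator monotone derivatives also govern the submodularity of spectral functions of principal submatrices [20, 21]. Submodularity gives the sign of each entry of the matrix of second differences. Here we need the sign of its quadratic form.

### 2.2 Problem setting

**Spectral batch objectives:** Let $S_n=\sum_{i=1}^n w_i\otimes w_i$, with $w_i\sim\mu_i$ independent, and define

$$\Phi_f[\mu_1,\dots,\mu_n]=\mathbb E\,\mathrm{Tr}f(S_n),\qquad \Phi_f(\mu)=\Phi_f[\mu,\dots,\mu].$$

The trace runs over the nonzero eigenvalues, which are those of the Gram matrix $G=(\langle w_i,w_j\rangle)_{ij}$. The bracket extends to a symmetric multilinear form on signed measures. It depends only on their even parts, so uniqueness can only hold up to signs.

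**Information gain:** For $\lambda>0$, put $\ell(S)=\log\det(I+S/\lambda)$, and write $L_\lambda$ for $\Phi_f$ with $f(x)=\log(1+x/\lambda)$. Suppose that $\theta\sim\mathcal N(0,I/\lambda)$ and $y_i=\langle\theta,w_i\rangle+\varepsilon_i$ with standard Gaussian noise. Then $\frac12L_\lambda(\mu)$ is the mutual information between $\theta$ and the sample. Gaussian process regression corresponds to taking for $w_i$ the kernel feature of the $i$-th input.

## 3 Main results

### 3.1 Assumptions

**Assumption 1.** The function $f:[0,\infty)\to\mathbb R$ is continuous, $f(0)=0$, and $n\ge2$.

**Assumption 2 (Löwner condition).** The function $f$ is differentiable on $(0,\infty)$, and $-f'$ is operator monotone.

**Remark:** Assumption 1 is in force throughout. Assumption 2 holds for $\log(1+x/\lambda)$, for $-x\log x$, for $x^q$ with $0<q<1$, and for $-x^q$ with $1<q\le2$. The nuclear norm of the batch is the case $f(x)=\sqrt x$.

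### 3.2 Properties of the pair interaction

The following lemmas are proved in Appendix A. The first reduces every admissible criterion to the information gain.

**Lemma 1.** Under Assumption 2, there are $a\in\mathbb R$, $b\ge0$ and a positive measure $\tau$ on $(0,\infty)$ such that

$$f(x)=ax-bx^2+\int\Big[\log\Big(1+\frac x\lambda\Big)-\frac{x}{1+\lambda}\Big]\tau(d\lambda).\tag{1}$$

For $x$ in a bounded set, the integrand has a common $\tau$-integrable majorant. If $f$ is also nondecreasing, then $f(x)=a_0x+\int\log(1+x/\lambda)\,\tau(d\lambda)$ with $a_0\ge0$.

For a finite-rank $S\succcurlyeq0$, define the interaction of two further samples by

$$\kappa_S(w,w')=\ell(S+w\otimes w)+\ell(S+w'\otimes w')-\ell(S)-\ell(S+w\otimes w+w'\otimes w').$$

**Lemma 2.** Let $R=(\lambda I+S)^{-1}$ and $u(w)=R^{1/2}w/\sqrt{1+\langle w,Rw\rangle}$. Then

$$\kappa_S(w,w')=-\log\big(1-\langle u(w),u(w')\rangle^2\big)\ge0.$$

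If $\nu$ is a finite signed measure of total mass zero with $\int\|w\|^2d|\nu|<\infty$, then

$$\|\nu\|_{S,\lambda}^2:=\iint\kappa_S\,d\nu\,d\nu=\sum_{j\ge1}\frac1j\Big\|\int u(w)^{\otimes2j}\,d\nu\Big\|^2 .$$

This quantity vanishes if and only if $\nu^{\rm ev}=0$.

For a law $\mu$ on $\mathbb S^{p-1}$ and $0<r<1$, let

$$\mathrm{MMD}_r^2(\mu,\sigma)=\sum_{j\ge1}\frac{r^{2j}}{j}\Big\|\int w^{\otimes 2j}\,d(\mu-\sigma)\Big\|^2 .$$

This is the squared maximum mean discrepancy for the kernel $-\log(1-r^2\langle w,w'\rangle^2)$.

**Lemma 3.** Let $p\ge2$, and let $S$ be formed from $n-2$ independent samples of $\sigma$. For every law $\mu$ on $\mathbb S^{p-1}$,

$$\mathbb E\|\mu-\sigma\|_{S,\lambda}^2\ge\mathrm{MMD}^2_{r_\lambda}(\mu,\sigma),\qquad r_\lambda:=\frac1{1+\lambda+(n-2)/p}.$$

**Lemma 4.** If $\|w_i\|^2\le\gamma\lambda$ for $i=1,\dots,n$, and $S^{(j)}=\sum_{i\notin\{1,j\}}w_i\otimes w_i$, then

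$$\sum_{j=2}^n\kappa_{S^{(j)}}(w_1,w_j)\le\gamma.$$

### 3.3 Results for concavity and optimality

**Theorem 1 (Characterization).** Fix any $n\ge2$. The following are equivalent.

(a) Assumption 2 holds.

(b) For every $\mathcal H$, the functional $\Phi_f$ is concave on $\mathcal P(\mathcal H)$.

(c) For every $\mathcal H$ and all $\mu_1,\dots,\mu_n\in\mathcal P(\mathcal H)$,

$$\Phi_f[\mu_1,\dots,\mu_n]\ge\Phi_f\Big(\frac1n\sum_i\mu_i\Big).$$

If these hold and $f$ is not a polynomial of degree at most two, then $\Phi_f$ is strictly concave on every segment whose endpoints have different even parts.

**Remark:** Concavity of $f$ is not enough. The Bayes squared error corresponds to $f(x)=x/(x+\lambda)$. At two distinct points, with $s_i=x_i+\lambda$, the matrix of divided differences of $-f'$ has entries $\lambda(s_i+s_j)/(s_is_j)^2$. Its determinant is negative, so (a) fails.

To compare a law with $\sigma$, we split its deficit into a radial term and pair interactions. Let $\psi(s)=\mathbb E\log(1+s\langle e_1,(\lambda I+S_{n-1})^{-1}e_1\rangle)$, where $S_{n-1}$ is formed from samples of $\sigma$.

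**Proposition 1.** For every law $\mu$ on $\mathbb R^p$ with finite second moment,

$$L_\lambda(\sigma)-L_\lambda(\mu)=\underbrace{n\Big[\psi(1)-\int\psi(\|w\|^2)\,d\mu\Big]}_{\tt Radial}+\underbrace{\sum_{j=0}^{n-2}(n-1-j)\,\mathbb E\|\mu-\sigma\|^2_{T_j,\lambda}}_{\tt Pair}.$$

Here $T_j$ is formed from $j$ samples of $\mu$ and $n-2-j$ samples of $\sigma$, all independent.

**Theorem 2 (Optimality of the sphere).** Let $n,p\ge2$. Let $f$ satisfy Assumption 2 and not be a polynomial of degree at most two.

(i) For every law $\mu$ on $\mathbb S^{p-1}$,

$$\Phi_f(\sigma)-\Phi_f(\mu)\ \ge\ (n-1)\int\mathrm{MMD}^2_{r_\lambda}(\mu,\sigma)\,\tau(d\lambda).$$

(ii) If $f$ is nondecreasing, then $\Phi_f(\mu)\le\Phi_f(\sigma)$ for every law on $\mathbb R^p$ with $\int\|w\|^2d\mu\le1$.

In both cases, $\Phi_f(\mu)=\Phi_f(\sigma)$ if and only if $\mu^{\rm ev}=\sigma$.

**Remark:**

*i*) For the information gain, (i) reads $L_\lambda(\sigma)-L_\lambda(\mu)\ge(n-1)\mathrm{MMD}^2_{r_\lambda}(\mu,\sigma)$, with equality at $n=2$. For the nuclear norm, $\tau(d\lambda)=d\lambda/(2\pi\sqrt\lambda)$. For the spectral entropy, $\tau$ is Lebesgue measure.

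*ii*) In MMCR, $w$ is the average of the unit-norm embeddings of several views of a random input, so $\|w\|\le1$. By (ii), an encoder reaches the upper bound $\Phi_f(\sigma)$ exactly when all views have the same embedding almost surely and that embedding is uniform up to sign. This holds at every batch size $n\ge2$.

*iii*) Let $\mathcal R_\lambda(\mu)=\mathbb E\,\mathrm{Tr}(\lambda I+S_n)^{-1}$ be the Bayes squared error. Since $L_{\lambda_0}=\int_{\lambda_0}^\infty(p/\lambda-\mathcal R_\lambda)\,d\lambda$, part (ii) gives

$$\int_{\lambda_0}^\infty\big(\mathcal R_\lambda(\mu)-\mathcal R_\lambda(\sigma)\big)\,d\lambda\ge0\qquad\text{for all }\lambda_0>0.$$

This comparison is integrated over ridge levels. It does not prove the ridgeless hypothesis of [13].

**Proposition 2 (Limits of the phenomenon).**

(i) Let $2<q<3$, $f(x)=-x^q$ and $n,p\ge2$. Every law $\mu$ on $\mathbb S^{p-1}$ with $\int w\otimes w\,d\mu=I/p$ and $\mu^{\rm ev}\ne\sigma$ satisfies $\Phi_f(\mu)>\Phi_f(\sigma)$.

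(ii) If each experiment returns two scalar measurements, the information gain need not be concave in the law of the experiment, even for $n=p=2$.

We now drop all symmetry. For $S_{n-1}$ formed from samples of $\mu$, let

$$\psi_\mu(w)=\mathbb E\log\big(1+\langle w,(\lambda I+S_{n-1})^{-1}w\rangle\big).$$

The inner product is the posterior variance at $w$ after $n-1$ observations.

**Theorem 3 (Optimal i.i.d. designs).** Let $\mathcal W\subset\mathcal H$ be a Borel set on which $\|w\|^2\le\gamma\lambda$, where $\gamma>0$. Let $L^*$ be the supremum of $L_\lambda$ over laws on $\mathcal W$.

(i) Every such law satisfies

$$L^*-L_\lambda(\mu)\le n\Big[\sup_{\mathcal W}\psi_\mu-\int\psi_\mu\,d\mu\Big].$$

It is optimal if and only if the right-hand side vanishes.

(ii) Let $|\mathcal W|=N$, let $\mu_0$ be uniform, and set $\mu_{k+1}(w)\propto\mu_k(w)\exp(\psi_{\mu_k}(w)/\gamma)$. Then $L_\lambda(\mu_k)$ is nondecreasing, and for $K\ge1$,

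$$\frac{L^*-L_\lambda(\mu_K)}{n}\le\frac{\gamma\log N}{K}.$$

**Remark:** Part (i) is a finite-sample analogue of the Kiefer–Wolfowitz theorem [6]. Suppose that a compact group acts transitively on the inputs and preserves the kernel. Then $\psi_\mu$ is constant for the invariant law, which is therefore optimal. This covers stationary kernels on a torus and dot-product kernels on a sphere. Part (ii) counts exact evaluations of $\psi_\mu$.

## 4 Proof outline and discussion

### 4.1 Proof outline

**Sufficiency:** The second derivative of $\Phi_f$ along a segment involves only two samples. We condition on the other $n-2$. For the log-determinant, the remaining quadratic form is minus a sum of squares by Lemma 2. Lemma 1 extends this to every admissible $f$.

**Necessity:** Placing most of the mass at the origin reduces a batch of size $n$ to a pair. In high dimension, two independent directions are almost orthogonal. Their leading interaction is a divided difference of $f'$ at their squared norms. Concavity therefore forces all Löwner matrices of $-f'$ to be positive semidefinite.

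**Optimality and computation:** We replace the samples of $\sigma$ by samples of $\mu$ one at a time. The resulting sequence of values is concave and starts with a nonpositive increment. Its first second difference is estimated by Lemma 3. For the iteration, Lemma 4 bounds the curvature of $L_\lambda$ by that of the entropy.

### 4.2 Discussion on techniques

The passage from second differences to concavity is in the spirit of [17, 18], and the positivity of power series in an inner product is classical [10]. What makes them apply here is the map $u$. It absorbs the whole remaining batch into a change of variables, so no concentration or control of the spectrum is needed. It is also injective, which gives uniqueness.

We use Löwner's theorem in both directions. The last step of Theorem 3 is the standard argument for relatively smooth functions [24, 25].

## 5 Closed-form validation

We compare $\sigma$ with the uniform law $\beta$ on an orthonormal basis. Both have second moment $I/p$, so every criterion of the population covariance gives them the same score.

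**Small batches:** Take $n=p=2$ and $\lambda=1$. Direct integration gives

$$L_1(\sigma)=2\log\tfrac{2+\sqrt3}{2}\approx1.24762,\qquad L_1(\beta)=\tfrac12\log12\approx1.24245.$$

The bound of Theorem 2 is $\sum_{j\ge1}\frac{4^{-j}}j\big(\frac12-\binom{2j}j4^{-j}\big)\approx0.00517$, which equals the difference.

**Proportional batches:** Take $f(x)=\sqrt x$ and $n=p\to\infty$. The Marchenko–Pastur law gives $\Phi_f(\sigma)/n\to8/(3\pi)\approx0.849$. Under $\beta$, the eigenvalues are multinomial counts, so $\Phi_f(\beta)/n\to\mathbb E\sqrt{\mathrm{Poisson}(1)}\approx0.773$. The effect of finite batches thus persists at leading order.

## 6 Conclusion

A spectral batch objective is concave in the sampling law in all dimensions exactly when $-f'$ is operator monotone. For the information gain, coding rate, nuclear norm and spectral entropy, this identifies the optimal normalized law at every batch size $n\ge2$.

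The results concern optimization over laws, and do not describe the training dynamics of a parametrized encoder. The squared error at a fixed ridge level lies outside the concave class and needs a different argument.

## Appendix

- Appendix A proves the lemmas of Section 3.2.
- Appendix B proves the characterization.
- Appendix C proves the optimality of the sphere and its limits.
- Appendix D treats general designs.

We use the following classical result.

**Löwner's theorem [22, 23].** For $g:(0,\infty)\to\mathbb R$, the following are equivalent.

1. The function $g$ is operator monotone.
2. The function $g$ is $C^1$, and every matrix $(g[x_i,x_j])_{ij}$ is positive semidefinite. Here $g[x,y]=\frac{g(x)-g(y)}{x-y}$ and $g[x,x]=g'(x)$.
3. There are $c\in\mathbb R$, $b\ge0$ and a positive measure $\tau$ with $\int(1+\lambda^2)^{-1}d\tau<\infty$ such that

$$g(x)=c+2bx+\int_{[0,\infty)}\Big(\frac{\lambda}{1+\lambda^2}-\frac1{x+\lambda}\Big)\tau(d\lambda).$$

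## A Results on the pair interaction

### A.1 Proof of Lemma 1

Apply Löwner's theorem to $-f'$. The difference $\frac\lambda{1+\lambda^2}-\frac1{1+\lambda}$ is $\tau$-integrable, so

$$f'(x)=a-2bx+\int_{[0,\infty)}\Big(\frac1{x+\lambda}-\frac1{1+\lambda}\Big)\tau(d\lambda).\tag{2}$$

Integrate over $x\in[\epsilon,1]$, where the integrand is nonnegative, and let $\epsilon\to0$. Continuity of $f$ at zero forces $\tau(\{0\})=0$ and $\int_{(0,1]}\log(1/\lambda)\,d\tau<\infty$. Integrating (2) from $0$ to $x$ now gives (1).

For $\lambda\le1$, the integrand of (1) is bounded in absolute value by $2x+\log(1/\lambda)$. For $\lambda>1$, it is bounded by $(x+x^2)/\lambda^2$. This gives the majorant.

If $f'\ge0$, let $x\to\infty$ in (2). Monotone convergence gives $b=0$ and $a_0:=a-\int(1+\lambda)^{-1}d\tau\ge0$. ∎

### A.2 Proof of Lemma 2

Put $q=\langle w,Rw\rangle$ and $q'=\langle w',Rw'\rangle$. The matrix determinant lemma gives $\ell(S+w\otimes w)-\ell(S)=\log(1+q)$ and

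$$\ell(S+w\otimes w+w'\otimes w')-\ell(S)=\log\big[(1+q)(1+q')-\langle w,Rw'\rangle^2\big].$$

The formula for $\kappa_S$ follows. Since $\|u(w)\|^2=q/(1+q)<1$,

$$\kappa_S(w,w')=\sum_{j\ge1}\frac1j\langle u(w),u(w')\rangle^{2j}\le\log(1+q)\le\frac{\|w\|^2}{\lambda}.$$

Dominated convergence allows termwise integration against $\nu\otimes\nu$, which gives the sum of squares.

If $\nu^{\rm ev}=0$, every term vanishes because $u^{\otimes2j}$ is even. Conversely, suppose that every term vanishes. The map $u$ is an odd homeomorphism from $\mathcal H$ onto its open unit ball. Let $\eta$ be the image of $\nu^{\rm ev}$ under $u$. For every $\xi\in\mathcal H$ and $k\ge0$,

$$\int\langle\xi,v\rangle^k\,d\eta(v)=0.$$

For $k=0$ this is the mass condition, for odd $k$ it follows from symmetry, and for even $k\ge2$ it is the hypothesis. Since $\eta$ has bounded support, its Fourier transform vanishes. Hence $\eta=0$ and $\nu^{\rm ev}=0$. ∎

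### A.3 Proof of Lemma 3

Let $C$ be the upper left $2\times2$ block of $R$. Put $H=C(I+C)^{-1}$, $\Delta=\det H\in(0,1)$ and $J=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$.

Take unit vectors $w,w'$ with $t=\langle w,w'\rangle$, and let $U=(w,w')$. Then $U=O(e_1,e_2)(I+tJ)^{1/2}$ for some orthogonal matrix $O$. The law of $R$ is invariant under orthogonal conjugation, so $\det(I+U^\top RU)$ has the same law as

$$\det\big(I+(I+tJ)C\big)=\det(I+C)\,\big(1+2tH_{12}-t^2\Delta\big).$$

This expression is positive for $|t|\le1$. In particular, $2|H_{12}|<1-\Delta$.

The expectations of $\log(1+q)$ and $\log(1+q')$ do not depend on $w,w'$. Reflecting $e_2$ changes the sign of $H_{12}$ and preserves $\Delta$. Averaging over this reflection gives

$$\mathbb E\kappa_S(w,w')=\text{const}-\mathbb E\log(1-t^2\Delta)-\frac12\mathbb E\log\Big(1-\frac{4t^2H_{12}^2}{(1-t^2\Delta)^2}\Big).$$

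Both nonconstant terms, including their signs, are power series in $t^2$ with nonnegative coefficients, and they converge on $[-1,1]$. The coefficient of $t^{2j}$ is therefore at least $\mathbb E\Delta^j/j$.

The matrix $C^{-1}$ is a Schur complement of $\lambda I+S$, so it is dominated by the upper left block of $\lambda I+S$. By the arithmetic–geometric mean inequality,

$$\Delta=\frac1{\det(I+C^{-1})}\ge\Big(1+\lambda+\frac{S_{11}+S_{22}}2\Big)^{-2}.$$

Since $\mathbb ES_{ii}=(n-2)/p$, Jensen's inequality gives $\mathbb E\Delta^j\ge r_\lambda^{2j}$.

Finally, integrate against $\nu\otimes\nu$ with $\nu=\mu-\sigma$. The constant disappears, and $\iint t^{2j}d\nu\,d\nu=\|\int w^{\otimes2j}d\nu\|^2\ge0$. This proves the bound. If $n=2$, then $H=I/(1+\lambda)$ and every step is an equality. ∎

### A.4 Proof of Lemma 4

Let $Z=(I+G/\lambda)^{-1}$, fix $j\ge2$, and put $U=(w_1,w_j)$. By the Schur complement and Woodbury formulas, the block of $Z$ on $\{1,j\}$ is the inverse of

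$$M=I+U^*(\lambda I+S^{(j)})^{-1}U.$$

Thus $Z_{11}=M_{22}/\det M$ and $Z_{1j}=-M_{12}/\det M$. By Lemma 2,

$$\kappa_{S^{(j)}}(w_1,w_j)=\log\Big(1+\frac{M_{12}^2}{\det M}\Big)\le M_{22}\frac{Z_{1j}^2}{Z_{11}}\le(1+\gamma)\frac{Z_{1j}^2}{Z_{11}}.$$

From $Z^2\preccurlyeq Z$ we get $\sum_{j\ge2}Z_{1j}^2\le Z_{11}(1-Z_{11})$. Also, $Z_{11}\ge1/(Z^{-1})_{11}\ge1/(1+\gamma)$. The sum is therefore at most $(1+\gamma)(1-Z_{11})\le\gamma$. ∎

## B Proof of Theorem 1

Multilinearity and symmetry give two identities:

$$\frac{d^2}{ds^2}\Phi_f(\mu+s\nu)=n(n-1)\,\Phi_f[\nu,\nu,\mu+s\nu,\dots,\mu+s\nu],\tag{3}$$

$$\Phi_f[\mu+\nu,\mu-\nu,\dots]=\Phi_f[\mu,\mu,\dots]-\Phi_f[\nu,\nu,\dots].\tag{4}$$

### B.1 Sufficiency

Assume (a), and let $\nu$ have mass zero and bounded support. Any term that does not depend on both $w_1$ and $w_2$ vanishes when integrated against $\nu\otimes\nu$. By (1), Fubini's theorem and Lemma 2,

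$$\Phi_f[\nu,\nu,\mu_3,\dots,\mu_n]=-2b\Big\|\int w\otimes w\,d\nu\Big\|^2-\int\mathbb E\|\nu\|^2_{S,\lambda}\,\tau(d\lambda)\le0,\tag{5}$$

where $S$ is formed from $w_3,\dots,w_n$. Together with (3), this proves (b).

If $f$ is not a polynomial of degree at most two, then $\tau\ne0$. By Lemma 2, (5) is then strict whenever $\nu^{\rm ev}\ne0$. This proves strict concavity.

For (c), consider the continuous function

$$P\longmapsto\Phi_f\Big[\sum_jP_{1j}\mu_j,\dots,\sum_jP_{nj}\mu_j\Big]$$

on the doubly stochastic matrices. Among its minimizers, choose one of least Frobenius norm. If two rows differ, replace both by their average. By (4) and (5), the value does not increase, while the norm strictly decreases. This is a contradiction, so every entry of the chosen minimizer is $1/n$. Comparing with $P=I$ proves (c).

### B.2 Necessity

Assume (b) or (c).

**Reduction to two samples.** Let $\nu$ be finitely supported on $\mathbb R^p$ with mass zero. After rescaling $\nu$, choose a finitely supported law $\pi$ with $\pi\pm\nu\ge0$. Put $\mu_\epsilon=(1-\epsilon)\delta_0+\epsilon\pi$.

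Under (b), apply (3) at $\mu_\epsilon$ in the direction $\epsilon\nu$. Under (c), apply (4) to the laws $\mu_\epsilon+\epsilon\nu,\ \mu_\epsilon-\epsilon\nu,\ \mu_\epsilon,\dots,\mu_\epsilon$. In either case,

$$\Phi_f[\nu,\nu,\mu_\epsilon,\dots,\mu_\epsilon]\le0.$$

Letting $\epsilon\to0$ gives

$$\iint h_f\,d\nu\,d\nu\le0,\qquad h_f(w,w'):=\mathrm{Tr}f(w\otimes w+w'\otimes w')-f(\|w\|^2)-f(\|w'\|^2).\tag{6}$$

The kernel $h_f$ vanishes when either argument is zero. By adding an atom at the origin, we see that (6) holds for every finitely supported signed measure, whatever its mass.

**Smooth criteria.** Suppose first that $f\in C^2(0,\infty)$. Take $x,y>0$ and unit vectors $v,v'$ with inner product $t$. The Gram matrix of $\sqrt x\,v$ and $\sqrt y\,v'$ has diagonal entries $x,y$ and off-diagonal entry $t\sqrt{xy}$. For $x\ne y$, its eigenvalues are

$$x+\frac{xyt^2}{x-y}+O(t^4),\qquad y-\frac{xyt^2}{x-y}+O(t^4).$$

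For $x=y$, they are $x(1\pm t)$. In both cases,

$$h_f(\sqrt x\,v,\sqrt y\,v')=xy\,f'[x,y]\,t^2+o(t^2).$$

The left-hand side is bounded for $|t|\le1$. Hence, for every $\eta>0$, the remainder is at most $\eta t^2+C_\eta t^4$ in absolute value.

Let $v,v'$ be independent and uniform on $\{\pm p^{-1/2}\}^p$. Then $\mathbb Et^2=1/p$ and $\mathbb Et^4\le3/p^2$, so

$$p\,\mathbb Eh_f(\sqrt x\,v,\sqrt y\,v')\longrightarrow xy\,f'[x,y]\qquad(p\to\infty).$$

Given $x_1,\dots,x_N>0$ and real $c_1,\dots,c_N$, apply (6) to $\nu=\sum_i(c_i/x_i)\,\mathrm{Law}(\sqrt{x_i}\,v)$. In the limit,

$$\sum_{i,j}c_ic_j\,f'[x_i,x_j]\le0.$$

By Löwner's theorem, $-f'$ is operator monotone.

**Continuous criteria.** In general, let $f_\delta(x)=\int f(sx)\chi_\delta(s)\,ds$, where $\chi_\delta$ is a smooth probability density supported in $[1-\delta,1+\delta]$ and $0<\delta<1$. Property (6) is preserved by dilations and averages, and $f_\delta$ is smooth on $(0,\infty)$. Hence $g_\delta=-f_\delta'$ is operator monotone.

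The functions $f_\delta$ are concave and converge locally uniformly to $f$. The nondecreasing functions $g_\delta$ are therefore locally uniformly bounded as $\delta\to0$. By Helly's selection theorem, a subsequence converges pointwise to some $g$.

Pointwise limits preserve operator monotonicity, so $g$ is operator monotone and hence continuous. Bounded convergence gives $f(y)-f(x)=-\int_x^yg$. Thus $-f'=g$, which proves (a). ∎

## C Proofs for the sphere

### C.1 Proof of Proposition 1

Let $A_j$ be the value of $L_\lambda[\cdot]$ with $j$ arguments equal to $\mu$ and $n-j$ equal to $\sigma$. It is finite because $0\le\ell(S)\le\mathrm{Tr}(S)/\lambda$. By Lemma 2,

$$A_{j+2}-2A_{j+1}+A_j=-\mathbb E\|\mu-\sigma\|_{T_j,\lambda}^2.$$

The determinant lemma and rotation invariance give $A_1-A_0=\int\psi(\|w\|^2)\,d\mu-\psi(1)$. Substitute both into

$$A_n=A_0+n(A_1-A_0)+\sum_{j=0}^{n-2}(n-1-j)(A_{j+2}-2A_{j+1}+A_j).\qquad∎$$

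### C.2 Proof of Theorem 2

Write $D_\lambda=L_\lambda(\sigma)-L_\lambda(\mu)$. The function $\psi$ is increasing and concave, so ${\tt Radial}\ge0$ whenever $\int\|w\|^2d\mu\le1$. By Lemma 2, every term of ${\tt Pair}$ is nonnegative, and it is positive if $\mu^{\rm ev}\ne\sigma$. Consequently, for every $\lambda>0$,

$$D_\lambda\ge0,\qquad\text{and}\qquad D_\lambda>0\ \text{ if }\mu^{\rm ev}\ne\sigma.\tag{7}$$

For (i), keep only the term $j=0$ of ${\tt Pair}$. Lemma 3 gives $D_\lambda\ge(n-1)\mathrm{MMD}^2_{r_\lambda}(\mu,\sigma)$.

Put $\Sigma=\int w\otimes w\,d\mu$. On the sphere, $\mathrm{Tr}S_n=n$ and $\mathbb E\,\mathrm{Tr}S_n^2=n+n(n-1)\|\Sigma\|^2$. Since $\mathrm{Tr}\,\Sigma=1$, equation (1) yields

$$\Phi_f(\sigma)-\Phi_f(\mu)=b\,n(n-1)\|\Sigma-I/p\|^2+\int D_\lambda\,\tau(d\lambda).$$

This proves (i).

For (ii), the second part of Lemma 1 and Tonelli's theorem give

$$\Phi_f(\mu)=a_0n\int\|w\|^2d\mu+\int L_\lambda(\mu)\,\tau(d\lambda).$$

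By (7), this is at most $\Phi_f(\sigma)$, which is finite.

In both cases $\tau\ne0$, so (7) makes the inequality $\Phi_f(\mu)\le\Phi_f(\sigma)$ strict unless $\mu^{\rm ev}=\sigma$. The converse holds because $\Phi_f$ depends only on the even part. ∎

### C.3 Proof of Proposition 2

(i) The function $\phi(s)=\log(1+s)-s+s^2/2$ is positive on $(0,\infty)$. It is of order $s^3$ at zero and $s^2$ at infinity. For $2<q<3$, the constant $c_q=\int_0^\infty\phi(s)s^{-q-1}ds$ is therefore finite and positive, and

$$c_qx^q=\int_0^\infty\phi(x/\lambda)\,\lambda^{q-1}d\lambda.$$

The laws $\mu$ and $\sigma$ give the same values of $\mathbb E\,\mathrm{Tr}S_n$ and $\mathbb E\,\mathrm{Tr}S_n^2$. By Tonelli's theorem and (7),

$$\Phi_f(\mu)-\Phi_f(\sigma)=\frac1{c_q}\int_0^\infty D_\lambda\,\lambda^{q-1}d\lambda>0.$$

(ii) The obstruction is the known failure of positive definiteness of $\det(A+A')^{-s}$ for small $s>0$; see [26]. We give a direct computation.

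Every positive definite matrix $A=\left(\begin{smallmatrix}x+y&z\\z&x-y\end{smallmatrix}\right)$ is the information matrix of two scalar measurements. With $Q(x,y,z)=x^2-y^2-z^2$,

$$\det(I+A+A')=Q(1+x+x',\,y+y',\,z+z').$$

Let $\Box=\partial_x^2-\partial_y^2-\partial_z^2$. Then $\Box\,g(Q)=4Qg''(Q)+6g'(Q)$, so $\Box\log Q=2/Q$ and

$$\Box_A\Box_{A'}\log\det(I+A+A')=\frac4{Q^2}>0.$$

Replace $\Box$ at $A=I$ by central second differences with a small step. This gives a finitely supported signed measure $\nu$ of mass zero on positive definite matrices such that $\iint\log\det(I+A+A')\,d\nu\,d\nu>0$. At any law charging every atom of $\nu$, the information gain with $\lambda=1$ is strictly convex in the direction $\nu$. ∎

## D Proof of Theorem 3

By the determinant lemma, the derivative of $L_\lambda$ at $\mu$ in a mass-zero direction $\nu$ is $n\int\psi_\mu\,d\nu$. By Theorem 1, every law $\pi$ on $\mathcal W$ satisfies

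$$L_\lambda(\pi)\le L_\lambda(\mu)+n\int\psi_\mu\,d(\pi-\mu).\tag{8}$$

This gives the bound in (i). If some $w$ has $\psi_\mu(w)>\int\psi_\mu\,d\mu$, then moving toward $\delta_w$ increases $L_\lambda$. This completes (i).

For (ii), let $\mu$ have full support, let $\nu$ have mass zero, and put $h=d\nu/d\mu$. We have $\kappa_S\ge0$ and $h(w)h(w')\le\frac12(h(w)^2+h(w')^2)$. With $S$ formed from $n-2$ samples of $\mu$, it follows that

$$-\frac{d^2}{ds^2}\Big|_{s=0}L_\lambda(\mu+s\nu)\le n\int h(w)^2\Big[(n-1)\,\mathbb E\!\int\kappa_S(w,w')\,d\mu(w')\Big]d\mu(w).$$

By exchangeability, the bracket is the expectation of the sum in Lemma 4 given $w_1=w$. It is therefore at most $\gamma$.

The second derivative of $\sum_w\mu(w)\log\mu(w)$ in the direction $\nu$ is $\int h^2d\mu$. Hence $L_\lambda+n\gamma\sum_w\mu(w)\log\mu(w)$ is convex, which gives

$$L_\lambda(\mu_{k+1})\ge L_\lambda(\mu_k)+n\int\psi_{\mu_k}\,d(\mu_{k+1}-\mu_k)-n\gamma\,\mathrm{KL}(\mu_{k+1}\|\mu_k).\tag{9}$$

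By the update rule, $\psi_{\mu_k}$ equals $\gamma\log(\mu_{k+1}/\mu_k)$ up to a constant. For every law $\pi$ on $\mathcal W$,

$$\int\psi_{\mu_k}\,d(\mu_{k+1}-\pi)=\gamma\big[\mathrm{KL}(\mu_{k+1}\|\mu_k)-\mathrm{KL}(\pi\|\mu_k)+\mathrm{KL}(\pi\|\mu_{k+1})\big].$$

Combining this identity with (8) and (9),

$$L_\lambda(\pi)-L_\lambda(\mu_{k+1})\le n\gamma\big[\mathrm{KL}(\pi\|\mu_k)-\mathrm{KL}(\pi\|\mu_{k+1})\big].$$

Taking $\pi=\mu_k$ shows that the values are nondecreasing. Taking $\pi$ optimal and summing over $k<K$ gives

$$K\big(L^*-L_\lambda(\mu_K)\big)\le n\gamma\,\mathrm{KL}(\pi\|\mu_0)\le n\gamma\log N.\qquad∎$$
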